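\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Time-varying closed-loop representation is undecidable for scalar linear-quadratic differential games with Markovian jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
This paper concerns two-person linear-quadratic (LQ, for short) differential games with Markovian jumps in an infinite horizon. Wu, Li, Xiong and Zhang described equilibria in feedback form by coupled algebraic Riccati equations (CAREs, for short) when the gain depends only on the current regime. We show that no algorithmic criterion exists once the gain may also depend on time. For a fixed number of regimes and rational, time-invariant data, it is undecidable whether the open-loop Nash equilibria have a linear closed-loop representation $u=\Theta(t,\alpha_t)X$ with a deterministic, locally square-integrable gain. This holds for games that are open-loop solvable and have a scalar stable state, no Brownian noise, and positive definite costs with cross terms. No computable function of the data bounds the gain that is needed. If the costs may be indefinite, the same results hold for closed-loop Nash equilibria. For time-invariant gains and an unrestricted number of regimes, the representation problem is complete for the existential theory of the reals. An explicit game with three regimes has a periodic representation although its CAREs have no solution.

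\section{Introduction}

In an LQ differential game, an open-loop Nash equilibrium is a pair of control processes that depends on the initial state. To implement it, one looks for a linear feedback that generates an equilibrium from every initial state. Such a feedback is called a closed-loop representation. For deterministic games in an infinite horizon, time-invariant representations come from invariant subspaces of a single matrix; see Engwerda \cite{Eng} and, for recent results and counterexamples in discrete time, Salizzoni et al.\ \cite{SHNK}. Stochastic versions were developed by Sun and Yong \cite{SY} in a finite horizon and by Li, Shi and Yong \cite{LSY} in an infinite horizon.

For systems driven by a Markov chain, the problem with one player is well understood. Wu, Li and Zhang \cite{WLZ1} showed that open-loop solvability, closed-loop solvability and the existence of a static stabilizing solution of the CAREs are equivalent; see \cite{DWXZ} for closed-loop solvability with jump-diffusions. Wu, Li, Xiong and Zhang \cite{WLXZ} treated two players. Their Theorem 3.3 builds a closed-loop representation from non-symmetric CAREs, and their Theorem 3.6 characterizes closed-loop Nash equilibria by cross-coupled CAREs. Both results concern gains $\Theta(\alpha_t)$. In a finite horizon, on the other hand, the standard gains are $\Theta(t,\alpha_t)$ with $\Theta(\cdot,i)$ square-integrable \cite{WLZ2}. Such gains are relevant for time-invariant games too. Salizzoni, Hall and Kamgarpour \cite{SHK} proved that cycles of the discrete-time Riccati recursion give periodic feedback equilibria, and observed such cycles numerically. We therefore ask whether the criteria of \cite{WLXZ} can be extended to this class of gains.

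The closest impossibility results that we know concern other models. Undecidability is known for arbitrarily switched linear systems \cite{BT} and for equilibria with payoff constraints in finite stochastic games with many players \cite{UW}. Stationary equilibria with payoff constraints in such games lead to $\exists\R$-complete problems \cite{HS}, where $\exists\R$ is the complexity class of the existential theory of the reals \cite{SCM}. For general polynomial vector fields, blow-up of a given solution is undecidable \cite{GBC}, and so is stability, by the recent work of Korda \cite{Kor} and of Shevchenko, Liu and Liu \cite{SLL}. These results do not apply directly to our question. The Riccati equations of a scalar game have a very special nonlinearity, their coupling coefficients all have one sign, and no initial or terminal value is prescribed. Every solution, bounded or not, has to be accounted for.

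Throughout, the state is scalar and stable, there is no Brownian noise, and gains are deterministic functions of time and of the current regime. The contributions are the following.
\begin{enumerate}
\item From an integer polynomial $F$ we construct an open-loop solvable game with positive definite costs. If $F$ has an integer zero, the game has a smooth periodic closed-loop representation. Otherwise it has none with a locally square-integrable gain (Theorem \ref{thm-main}). Hence the existence of a representation is undecidable for a fixed number of regimes, and the size of the gain has no computable bound (Corollary \ref{cor-undec}).
\item The same holds for closed-loop Nash equilibria when, as in \cite{WLXZ}, indefinite costs are allowed (Theorem \ref{thm-closed}).
\item For the static gains of \cite{WLXZ}, the existence of a representation is $\exists\R$-complete when the number of regimes is part of the input (Theorem \ref{thm-static}).
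\item Under convexity and an invertibility condition, the difficulty disappears for zero-sum games, for games with a unique equilibrium, and for games with one regime (Section \ref{sec-zero}).
\end{enumerate}
Selecting integers by periodic functions goes back to Richardson \cite{Ric}. Replacing signed couplings by positive ones through copies of the variables is a familiar device in the theory of monotone systems. The main new step is Proposition \ref{prop-embed}, in which auxiliary regimes use finite-time blow-up to impose boundedness and linear constraints on the limiting behaviour of every global solution.

Section \ref{sec-form} formulates the problem. Section \ref{sec-nonzero} proves the lower bounds, Section \ref{sec-zero} treats the decidable cases, and Section \ref{sec-ex} gives two examples.

\section{Problem formulation}\label{sec-form}

Let $\alpha$ be an irreducible Markov chain on $\mathcal S=\{1,\dots,L\}$ with generator $\Pi=(\pi_{ij})$. Let $\mathbb F=\{\mathcal F_t\}$ be the augmented filtration generated by $\alpha$ and, as in \cite{WLXZ}, an independent Brownian motion, which plays no role here. We write $L^2_{\mathbb F}$ for the progressively measurable processes with $\E\int_0^\infty|\cdot|^2dt<\infty$, and $\E_{t,i}$ for the expectation when the chain starts from $i$ at time $t$. We put $(\Pi\varphi)(i)=\sum_j\pi_{ij}\varphi(j)$. The players are $k\in\{1,2\}$ and $l=3-k$. The standard basis of $\R^2$ is $e_1,e_2$, and $[y]_k=\ip{e_k}{y}$.

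We study the following special case of Problem (M-GLQ)$^0$ of \cite{WLXZ}. Player $k$ chooses $u_k\in L^2_{\mathbb F}$ with values in $\R^{m_k}$. With $u=(u_1,u_2)$, $B=(B_1,B_2)$ and a constant $\kappa>0$, the scalar state and the costs are
\begin{align}
&dX=[-\kappa X+B(\alpha_t)u]\,dt,\qquad X(0)=x,\quad \alpha_0=i,\label{state}\\
&J_k(x,i;u)=\E\int_0^\infty f_k(\alpha_t;X,u)\,dt,\qquad
f_k(i;x,u)=Q^k(i)x^2+2x\,S^k(i)^\top u+u^\top R^k(i)u.\label{cost}
\end{align}
Here $R^k$ is symmetric. Since $\kappa>0$, every $u\in L^2_{\mathbb F}$ gives $X\in L^2_{\mathbb F}$. Let $S^k_k$ and $R^k_k$ be the rows of $S^k$ and $R^k$ that belong to $u_k$, and let $R^k_{kk}$ be the corresponding diagonal block. Let $\Sigma(i)$ be the square matrix obtained by stacking $R^1_1(i)$ and $R^2_2(i)$.

We denote by $\mathcal G$ the class of games \eqref{state}--\eqref{cost} with rational data such that $R^k_{kk}(i)>0$ and $\Sigma(i)$ is invertible for all $i,k$. The subclass $\mathcal G_+$ consists of the games in which every $f_k(i;\cdot,\cdot)$ is positive definite in $(x,u)$. A game is \emph{convex} if $J_k(0,i;u)\ge0$ whenever $u_l=0$, for all $i,k$. Games in $\mathcal G_+$ are convex.

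A pair $u$ is an \emph{open-loop Nash equilibrium} for $(x,i)$ if each $u_k$ minimizes $J_k$ when the process $u_l$ is held fixed. The game is \emph{open-loop solvable} if such a pair exists for every $(x,i)$.

\begin{definition}
A \emph{gain} is a family $\Theta(\cdot,i)=(\Theta_1,\Theta_2)(\cdot,i)\in L^2_{\rm loc}([0,\infty);\R^{m_1+m_2})$, $i\in\mathcal S$. Its \emph{outcome} from $(x,i)$ is
\[
u(t)=\Theta(t,\alpha_t)X(t),\qquad X(t)=x\exp\int_0^t\big[-\kappa+B(\alpha_s)\Theta(s,\alpha_s)\big]ds.
\]
The gain is \emph{admissible} if all its outcomes belong to $L^2_{\mathbb F}$, and \emph{static} if it does not depend on $t$. An admissible gain is
\begin{description}
\item[(i)] a \emph{closed-loop representation} if its outcome from every $(x,i)$ is an open-loop Nash equilibrium;
\item[(ii)] a \emph{closed-loop Nash equilibrium} if, for every $(x,i)$ and $k$, its outcome minimizes $J_k$ among all $u\in L^2_{\mathbb F}$ that satisfy $u_l=\Theta_l(t,\alpha_t)X$ along their own state.
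\end{description}
We put $\|\Theta\|_\infty=\max_i\operatorname{ess\,sup}_t|\Theta(t,i)|\in[0,\infty]$.
\end{definition}

A static gain is admissible exactly when it is a stabilizer. For static gains we thus recover the notions of \cite{WLXZ}, with the additive term of the feedback set to zero because the problem is homogeneous.

We need two standard facts. The first is \cite[Theorem 3.1]{WLXZ} in the present setting.

\begin{lemma}\label{lem-opt}
In a convex game, $u\in L^2_{\mathbb F}$ is an open-loop Nash equilibrium if and only if
\begin{equation}\label{stat}
B_k^\top Y_k+S^k_kX+R^k_ku=0\quad\text{a.e., a.s.},\qquad k=1,2,
\end{equation}
where the coefficients are evaluated along $\alpha$ and $Y_k\in L^2_{\mathbb F}$ is given by
\begin{equation}\label{adj}
Y_k(t)=\E\Big[\int_t^\infty e^{-\kappa(s-t)}\big(Q^kX+(S^k)^\top u\big)(s)\,ds\,\Big|\,\mathcal F_t\Big].
\end{equation}
\end{lemma}
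\begin{proof}
Adding $\delta$ to $u_k$ adds $\int_0^se^{-\kappa(s-t)}B_k\delta\,dt$ to $X(s)$. By Fubini's theorem, the gradient of the convex quadratic functional $u_k\mapsto J_k$ is twice the left side of \eqref{stat}.
\end{proof}

\begin{lemma}\label{lem-FK}
Let $a(\cdot,i)$ and $g(\cdot,i)$ be locally integrable, and put $\mathcal E(t,s)=\exp\int_t^sa(r,\alpha_r)dr$. Suppose that $\E_{0,i}\int_0^\infty\mathcal E(0,s)(1+|g(s,\alpha_s)|)ds<\infty$ for every $i$. Then
\[
\varphi(t,i)=\E_{t,i}\int_t^\infty\mathcal E(t,s)g(s,\alpha_s)\,ds
\]
is a locally absolutely continuous solution of $\dot\varphi+\Pi\varphi+a\varphi+g=0$ on $[0,\infty)$. Any bounded solution of this equation equals $\varphi$.
\end{lemma}
\begin{proof}
The chain stays at $i$ during $[0,t]$ with positive probability. Hence the integrability assumption also holds from every starting point $(t,i)$. For any solution $\psi$ on $[0,T]$, Dynkin's formula gives
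\[
\psi(t,i)=\E_{t,i}\Big[\int_t^T\mathcal E(t,s)g(s,\alpha_s)ds+\mathcal E(t,T)\psi(T,\alpha_T)\Big].
\]
If we choose $\psi(T,\cdot)=\varphi(T,\cdot)$, the Markov property gives $\psi=\varphi$ on $[0,T]$. If instead $\psi$ is a bounded solution on $[0,\infty)$, we let $T\to\infty$ along a sequence on which $\E_{t,i}\mathcal E(t,T)\to0$.
\end{proof}

The first observation of this proof also shows that the shift $\Theta(s+\cdot,\cdot)$ of an admissible gain is admissible for every $s\ge0$.

\section{Non-zero-sum Nash differential game}\label{sec-nonzero}

We first determine a class of differential equations that occur as Riccati equations of scalar games. We then show that this class can simulate systems with constraints, and that such systems can express Diophantine equations.

\subsection{Games with prescribed Riccati equations}

Both notions of equilibrium lead to the condition
\begin{equation}\label{G}
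G_k(t,i):=B_k(i)^\top P^k(t,i)+S^k_k(i)+R^k_k(i)\Theta(t,i)=0\quad\text{for a.e. }t\text{ and all }i,k,
\end{equation}
but with different functions $P^k$.

\begin{lemma}\label{lem-char}
Let $\Theta$ be admissible.
\begin{description}
\item[(i)] Suppose the game is convex. Let $P^k$ be the function $\varphi$ of Lemma \ref{lem-FK} for the equation
\begin{equation}\label{lin-open}
\dot P^k+\Pi P^k+(-2\kappa+B\Theta)P^k+Q^k+(S^k)^\top\Theta=0.
\end{equation}
Then $Y_k(t)=P^k(t,\alpha_t)X(t)$ along every outcome, and $\Theta$ is a closed-loop representation if and only if \eqref{G} holds.
\item[(ii)] Suppose the game is in $\mathcal G$. Let $P^k$ be the function $\varphi$ of Lemma \ref{lem-FK} for the equation
\begin{equation}\label{lin-closed}
\dot P^k+\Pi P^k+2(-\kappa+B\Theta)P^k+f_k(\cdot\,;1,\Theta)=0.
\end{equation}
If $\Theta$ is a closed-loop Nash equilibrium, then \eqref{G} holds. The converse is true if $P^1$ and $P^2$ are bounded.
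\end{description}
\end{lemma}
\begin{proof}
For $x=1$, the weight $\mathcal E(0,s)$ equals $e^{-\kappa s}X(s)$ in (i) and $X(s)^2$ in (ii). So Lemma \ref{lem-FK} applies in both cases.

(i) The formula for $Y_k$ follows from \eqref{adj} and the Markov property. Thus \eqref{stat} reads $G_k(t,\alpha_t)X(t)=0$. This is equivalent to \eqref{G}, because $X$ never vanishes when $x\neq0$, and the chain started at $i$ is at $i$ at time $t$ with positive probability.

(ii) Let $u_l=\Theta_lX$ and $u_k=\Theta_kX+\delta$. Applying It\^o's formula to $P^k(t,\alpha_t)X(t)^2$ gives
\begin{equation}\label{verif}
\E\Big[\int_0^Tf_k\,dt+P^k(T,\alpha_T)X(T)^2\Big]=P^k(0,i)x^2+\E\int_0^T\big(2X\ip{G_k}{\delta}+\ip{R^k_{kk}\delta}{\delta}\big)dt.
\end{equation}
Take $\delta=-\epsilon G_k(t,\alpha_t)X\mathbf 1_{\{t\le T\}}$. This changes the gain only on $[0,T]$, so the deviation is admissible and its cost is the left side of \eqref{verif}. For small $\epsilon>0$, the last integrand is at most $-\epsilon|G_k|^2X^2$. Since $P^k(0,i)x^2$ is the cost of the outcome of $\Theta$, an equilibrium must satisfy \eqref{G}.

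Conversely, suppose that \eqref{G} holds and $P^1,P^2$ are bounded. Then $\Theta$ is bounded, since $\Sigma$ is invertible. For any deviation, let $T\to\infty$ in \eqref{verif} along a sequence on which $\E X(T)^2\to0$. We obtain $J_k\ge P^k(0,i)x^2$.
\end{proof}

We now collect the two players in the vector $P_i(t)=(P^1(t,i),P^2(t,i))\in\R^2$ and consider systems of the form
\begin{equation}\label{R}
\dot P_i+\sum_{j=1}^L\pi_{ij}P_j=\ip{\beta_i}{P_i}P_i+\Delta_iP_i+\gamma_i,\qquad i\in\mathcal S.
\end{equation}
Here $\beta_i,\gamma_i\in\Q^2$ and $\Delta_i\in\Q^{2\times2}$ are arbitrary, and $\Pi$ is a rational irreducible generator. We call a solution on $[0,\infty)$ \emph{tame} if it is bounded and $\ip{\beta_i}{P_i(t)}\ge-1$ for all $i,t$.

\begin{proposition}\label{prop-open}
From \eqref{R} one can compute in polynomial time a game in $\mathcal G_+$, with generator $\Pi$ and $m_1=m_2=3$, that has the following properties.
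\begin{description}
\item[(i)] The game is open-loop solvable.
\item[(ii)] For every closed-loop representation $\Theta$, two entries of $\Theta(\cdot,i)$ agree a.e.\ with $P_i$, where $P$ solves \eqref{R} on $[0,\infty)$.
\item[(iii)] Every tame solution $P$ gives a closed-loop representation in which $\Theta(t,i)$ is an affine function of $P_i(t)$.
\end{description}
\end{proposition}
\begin{proof}
Put $H_i=\left(\begin{smallmatrix}0&-\beta_i^\top\\ \gamma_i&\Delta_i\end{smallmatrix}\right)$ and choose an integer $\kappa\ge2+\max_i\|H_i\|$. Write $u_k=(v_k,w_k,s_k)$ and $w=(w_1,w_2)$, and let $Bu=v_1+v_2$. With $r_k=v_k-(1-[\beta_i]_l)w_l$, define
\begin{equation}\label{f-open}
f_k=(x-s_l)^2+r_k^2+(w_k+r_k)^2+\big(s_k-x+2\kappa w_l-[\Delta_iw+\gamma_ix]_l\big)^2+|u_l|^2.
\end{equation}
If $f_k=0$, then $u_l$, $x$, $v_k$, $w_k$ and $s_k$ vanish in turn. So $f_k$ is positive definite.

We now solve \eqref{stat}. Its $s_k$-component says that the fourth square in \eqref{f-open} vanishes. The $w_k$-component then gives $w_k+r_k=0$, and the $v_k$-component gives $Y_k+r_k=0$. With $Y=(Y_1,Y_2)$, condition \eqref{stat} is therefore equivalent to
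\begin{equation}\label{u-open}
w_k=Y_k,\qquad v_k=(1-[\beta_i]_l)Y_l-Y_k,\qquad s_k=X-2\kappa Y_l+[\Delta_iY+\gamma_iX]_l.
\end{equation}
The solution is unique, so $\Sigma(i)$ is invertible. Under \eqref{u-open},
\begin{equation}\label{drifts}
Bu=-\ip{\beta_i}{Y},\qquad Q^kX+(S^k)^\top u=\tfrac12\partial_xf_k=X-s_l=[2\kappa Y-\Delta_iY-\gamma_iX]_k.
\end{equation}

(i) Let $(X,Y)$ solve $\frac{d}{dt}(X,Y)=(H_{\alpha_t}-\kappa I)(X,Y)$ with $X(0)=x$ and $Y(0)=0$, and define $u$ by \eqref{u-open}. These processes are adapted and $|(X,Y)(t)|\le|x|e^{-2t}$. By \eqref{drifts}, $X$ is the state of $u$, and $\dot Y_k=\kappa Y_k-Q^kX-(S^k)^\top u$. Integration over $[t,\infty)$ gives \eqref{adj}, so Lemma \ref{lem-opt} applies.

(ii) Take $P^k$ from Lemma \ref{lem-char}(i). Condition \eqref{G} is \eqref{u-open} with $(X,Y,u)=(1,P_i,\Theta(\cdot,i))$. In particular, the $w$-entries of $\Theta(\cdot,i)$ equal $P_i$. By \eqref{drifts}, equation \eqref{lin-open} becomes
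\[
\dot P_i+\sum_j\pi_{ij}P_j-(2\kappa+\ip{\beta_i}{P_i})P_i+2\kappa P_i-\Delta_iP_i-\gamma_i=0,
\]
which is \eqref{R}.

(iii) Define $\Theta$ by \eqref{u-open} with $(X,Y)=(1,P_i)$. It is bounded and $-\kappa+B\Theta\le-1$, so it is admissible. By the same computation, $P$ is a bounded solution of \eqref{lin-open}. By Lemma \ref{lem-FK} it is the function in Lemma \ref{lem-char}(i), and \eqref{G} holds by construction.
\end{proof}

For this game, the constant solutions of \eqref{R} are exactly the solutions of the non-symmetric CAREs in \cite[Remark 3.5]{WLXZ}.

\begin{proposition}\label{prop-closed}
From \eqref{R} one can compute a game in $\mathcal G$, with generator $\Pi$ and $m_1=m_2=2$, for which (ii) and (iii) of Proposition \ref{prop-open} hold with closed-loop Nash equilibria in place of closed-loop representations.
\end{proposition}
\begin{proof}
Let $\kappa=1$, $u_k=(v_k,w_k)$, $Bu=v_1+v_2$ and $r_k=v_k-w_l$. In the cost of player $k$, let $y\in\R^2$ be the linear function of $u_l$ given by $[y]_l=w_l$ and $[y]_k=v_l+w_l$. Put
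\[
f_k=r_k^2+(w_k+r_k)^2+2x[y]_k-[y]_k^2-\big[\ip{\beta_i}{y}y+x\Delta_iy+x^2\gamma_i\big]_k.
\]
Only the first two terms involve $u_k$, and $R^k_{kk}>0$. As before, \eqref{G} has a unique solution $\Theta(\cdot,i)$, whose entries are $w_k=P^k$ and $v_k=P^l-P^k$. For this gain, $B\Theta=0$, $y=P_i$ and $r_k=-P^k$. Hence
\[
f_k(i;1,\Theta)=\big[2P_i-\ip{\beta_i}{P_i}P_i-\Delta_iP_i-\gamma_i\big]_k,
\]
and \eqref{lin-closed} becomes \eqref{R}. Property (ii) now follows from Lemma \ref{lem-char}(ii). If $P$ is a bounded solution of \eqref{R}, the gain above is bounded and has state $xe^{-t}$. So it is admissible, and (iii) follows from Lemmas \ref{lem-FK} and \ref{lem-char}(ii).
\end{proof}

\subsection{Imposing constraints by blow-up}

In \eqref{R}, different regimes interact only through the nonnegative scalars $\pi_{ij}$. The following systems are easier to program.

\begin{definition}
A \emph{circuit} consists of unknowns $z_r=(p_r,q_r)\in\R^2$, $1\le r\le N$, equations
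\begin{equation}\label{circuit}
\dot z_r=\epsilon_rp_rz_r+\sum_{s=1}^NM_{rs}z_s+b_r,\qquad \epsilon_r\in\{0,1\},\quad M_{rs}\in\Q^{2\times2},\quad b_r\in\Q^2,
\end{equation}
and $N'$ constraints $\lambda(z)=0$, where each $\lambda$ is a real-valued affine function with rational coefficients. A \emph{run} is a bounded solution of \eqref{circuit} on $\R$ that satisfies the constraints at all times. It is \emph{normalized} if $|p_r|\le1$ whenever $\epsilon_r=1$.
\end{definition}

\begin{proposition}\label{prop-embed}
From a circuit one can compute in polynomial time a system \eqref{R}, with $L=144N+4N'+10$ and $\pi_{ij}>0$ for all $i\ne j$, that has the following properties.
\begin{description}
\item[(i)] Every normalized run $z$ gives a tame solution $P$. If $z$ is periodic or constant, so is $P$.
\item[(ii)] Every solution $P$ on $[0,\infty)$, bounded or not, gives a run $z$ with $\sup_{r,t}|z_r(t)|\le\sup_{i,t}|P_i(t)|$. If $P$ is periodic or constant, so is $z$.
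\end{description}
\end{proposition}
\begin{proof}
Put $\sigma=\sum_{j\in\mathcal S}P_j$. We shall write down a system
\begin{equation}\label{general}
\dot P_i=\ip{\beta_i}{P_i}P_i+E_iP_i+\gamma_i+\sum_jm_{ij}P_j-K\sigma,\qquad K=1+\max_{i,j}|m_{ij}|,
\end{equation}
with rational matrices $E_i$ and rational scalars $m_{ij}$ of either sign. Such a system has the form \eqref{R}. Indeed, take $\pi_{ij}=K-m_{ij}>0$ for $j\ne i$, $\pi_{ii}=-\sum_{j\ne i}\pi_{ij}$ and $\Delta_i=E_i+(m_{ii}-K+\pi_{ii})I$.

\emph{Step 1: main regimes.} Let $\Gamma$ be the group of the eight signed $2\times2$ permutation matrices. Its elements are, up to sign, an orthogonal basis of $\R^{2\times2}$ with $\operatorname{tr}(h^\top h)=2$. Hence $\frac14\sum_{h\in\Gamma}\operatorname{tr}(h^\top M)h=M$ for every matrix $M$. For $r\le N$ and $g\in\Gamma$, introduce a \emph{main regime} $(r,g)$ with
\begin{equation}\label{main}
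\dot P_{r,g}=\epsilon_r\ip{ge_1}{P_{r,g}}P_{r,g}+\frac14\sum_{s,h}\operatorname{tr}(h^\top gM_{rs})P_{s,h}+gb_r-K\sigma=:\Phi_{r,g}(\mathbf P)-K\sigma.
\end{equation}
Here $\mathbf P$ is the vector of the main unknowns. Let $V$ be the subspace of those $\mathbf P$ for which there is a $z$ with $P_{r,g}=gz_r$ for all $r,g$. On $V$, $\Phi_{r,g}$ equals $g$ times the right side of \eqref{circuit}.

\emph{Step 2: tests.} A \emph{test} is a triple $\tau=(e,\Lambda,\chi)$. Here $e\in\{e_1,e_2,e_1+e_2\}$, $\chi\in\{0,1\}$, and $\Lambda(\mathbf P)=a_0+\sum_ja_jP_j$, where $a_0\in\Q^2$, the $a_j$ are rational scalars and $j$ runs over the main regimes. We choose the tests with $\chi=0$ so that the equations $\ip{e}{\Lambda(\mathbf P)}=0$ together say that $\mathbf P\in V$ and that the corresponding $z$ satisfies the constraints. This is done as follows.

For each $r$ and each of the three vectors $e$, six such equations express that $(\ip{e}{P_{r,g}})_{g\in\Gamma}$ lies in the plane $\{(\ip{e}{g\zeta})_{g\in\Gamma}:\zeta\in\R^2\}$. Suppose they hold, with vectors $\zeta',\zeta'',\zeta$ for $e_1,e_2,e_1+e_2$ respectively. Then
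\[
\ip{e_1}{g(\zeta'-\zeta)}+\ip{e_2}{g(\zeta''-\zeta)}=0
\]
for all $g\in\Gamma$, and hence for all matrices $g$. So $\zeta'=\zeta''=\zeta$ and $P_{r,g}=g\zeta$. Thus these $18N$ tests describe $V$. On $V$ we have $p_r=\ip{e_1}{P_{r,I}}$ and $q_r=\ip{e_1}{P_{r,g_0}}$, where $g_0$ exchanges the coordinates. So each constraint is expressed by one further test.

We add the two \emph{null tests} $(e_k,0,0)$ and the $16N$ \emph{size tests} $(e_k,P_j,1)$, for $k=1,2$ and all main regimes $j$. Finally, for every test $\tau=(e,\Lambda,\chi)$ listed so far, we list a separate \emph{mirror test} $\bar\tau=(e,-\Lambda,\chi)$.

\emph{Step 3: auxiliary regimes.} Introduce two regimes $o,o'$ with $\dot P_o=\dot P_{o'}=-K\sigma$. Then $P_o-P_{o'}$ is constant along every solution. For each test $\tau$, let $E_\tau$ be the orthogonal projection onto $e^\perp$, and introduce two regimes $\tau+$ and $\tau-$ with
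\begin{equation}\label{aux}
\dot P_{\tau\pm}=\pm\ip{e}{P_{\tau\pm}}P_{\tau\pm}+E_\tau P_{\tau\pm}+\Lambda(\mathbf P)\mp\chi(P_o-P_{o'})-K\sigma.
\end{equation}
This completes a system of the form \eqref{general}, with $L=8N+2+4(34N+N'+2)$. The functions $\theta_\pm=\pm\ip{e}{P_{\tau\pm}}$ satisfy
\begin{equation}\label{theta}
\dot\theta_\pm=\theta_\pm^2\pm\ip{e}{\Lambda(\mathbf P)-K\sigma}-c_\tau,
\end{equation}
where $c_\tau=\chi\ip{e}{P_o-P_{o'}}$ is constant in time.

\emph{Step 4: proof of (i).} We solve the equations with $\sigma$ replaced by $0$, and then check that $\sigma=0$. Put $P_{r,g}=gz_r$ and $P_o=-P_{o'}=\frac c2(e_1+e_2)$, where $c>\sup_{r,t}|z_r(t)|$.

Let $\tau$ be a test that is not a mirror test. If $\chi=0$, take $\theta_\pm=0$. If $\chi=1$, then \eqref{theta} has the form $\dot\theta=\theta^2+y(t)-c$ with $|y|<c$. Its right side is negative at $\theta=0$ and positive at $\theta=\sqrt{2c}$. So the backward flow maps $[0,\sqrt{2c}]$ into itself, and by compactness some solution stays in this interval for all $t\in\R$. If $y$ is periodic, a fixed point of the backward period map gives such a solution with the same period. If $y$ is constant, we take $\theta=\sqrt{c-y}$.

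The remaining component $\zeta=E_\tau P_{\tau\pm}$ must solve $\dot\zeta=(1+\theta_\pm)\zeta+d(t)$, where $d$ is a known bounded function. Since $1+\theta_\pm\ge1$, this equation has exactly one bounded solution on $\R$. By uniqueness, it inherits every common period of $\theta_\pm$ and $d$.

For the mirror tests put $P_{\bar\tau\pm}=-P_{\tau\mp}$, which solves \eqref{aux} for $\bar\tau$. Since $\Gamma=-\Gamma$, all the $P_i$ cancel in pairs, so $\sigma=0$. Each $\ip{\beta_i}{P_i}$ equals $\epsilon_rp_r$, $0$ or some $\theta_\pm\ge0$. Hence $P$ is tame.

\emph{Step 5: estimates for a global solution.} Let $P$ be any solution on $[0,\infty)$. For each test, \eqref{theta} shows that $\vartheta=\theta_++\theta_-$ satisfies
\[
\dot\vartheta=\theta_+^2+\theta_-^2-2c_\tau\ge\tfrac12\vartheta^2-2|c_\tau|.
\]
If $\vartheta$ ever exceeded $2\sqrt{|c_\tau|}$, it would blow up in finite time. Below $-2\sqrt{|c_\tau|}$ it is increasing. So $\vartheta$ is bounded, and integration gives
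\begin{equation}\label{L2}
\sup_{t\ge0}\int_t^{t+1}\theta_\pm^2\,ds<\infty\quad\text{for every test},\qquad
\int_0^\infty\theta_\pm^2\,ds<\infty\quad\text{if }\chi=0.
\end{equation}

Call a smooth function $y$ \emph{weakly bounded} if $\sup_{t\ge0}|\int_0^1y(t+s)\psi(s)ds|<\infty$ for every $\psi\in C_c^\infty(0,1)$. These functions form a vector space that is closed under differentiation. The condition $\sup_t\int_t^{t+1}|y|<\infty$ implies weak boundedness, and is equivalent to it when $y\ge0$.

By \eqref{theta} and \eqref{L2}, $\ip{e}{\Lambda(\mathbf P)-K\sigma}$ is weakly bounded for every test. The null tests show that $\sigma$ is weakly bounded, and then the size tests show that $\mathbf P$ is. For a main regime $j=(r,g)$, take the inner product of \eqref{main} with $\beta_j=\epsilon_rge_1$. All terms other than $\ip{\beta_j}{P_j}^2$ are weakly bounded, so this term is too. Hence
\begin{equation}\label{aL2}
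a(t):=1+\sum_{j\text{ main}}|\ip{\beta_j}{P_j(t)}|\qquad\text{satisfies}\qquad\sup_{t\ge0}\int_t^{t+1}a^2\,ds<\infty.
\end{equation}

Let $\rho_k$ be the function $\theta_+$ of the null test $(e_k,0,0)$, and put $\rho=(\rho_1,\rho_2)$. Then $\rho\in L^2(0,\infty)$ and $\dot\rho=(\rho_1^2,\rho_2^2)-K\sigma$. For main regimes put $Z_j=P_j-\rho$. The vector $Z$ is weakly bounded, and
\begin{equation}\label{Z}
\dot Z_j=\Phi_j(\mathbf P)-(\rho_1^2,\rho_2^2),\qquad\text{so}\qquad|\dot Z|\le Ca\,(1+|Z|+|\rho|)+C|\rho|^2.
\end{equation}
By \eqref{aL2} and the Cauchy--Schwarz inequality, there is $\delta\in(0,1)$ with $C\int_t^{t+\delta}a\le\frac12$ for all $t$. Fix $\psi\in C_c^\infty(0,\delta)$ with $\psi\ge0$ and $\int\psi=1$. Then
\[
\max_{[t,t+\delta]}|Z|\le\Big|\int_0^\delta Z(t+s)\psi(s)ds\Big|+\int_t^{t+\delta}|\dot Z|\,ds\le C'+\frac12\max_{[t,t+\delta]}|Z|,
\]
where $C'$ does not depend on $t$. Therefore $Z$ is bounded.

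\emph{Step 6: proof of (ii).} Since $Z$ is bounded and $\Phi$ is quadratic, \eqref{Z} gives $\dot Z=\Phi(Z)+O(|\rho|+|\rho|^2)$. Since $\rho\in L^2$, the function $Z$ is uniformly continuous, and the integral of the error term over $[t,t+1]$ tends to zero. By the Arzel\`a--Ascoli theorem, there are $t_n\to\infty$ such that $Z(t_n+\cdot)$ converges locally uniformly on $\R$ to a bounded solution $Z^*$ of $\dot Z^*=\Phi(Z^*)$. Moreover,
\begin{equation}\label{conv}
\mathbf P(t_n+\cdot)\to Z^*\quad\text{in }L^2_{\rm loc}(\R).
\end{equation}

For a test with $\chi=0$ we have $\ip{e}{\Lambda(\mathbf P)-K\sigma}=\dot\theta_+-\theta_+^2$. By \eqref{L2}, the translates of this function tend to zero in the sense of distributions. The null tests give $\sigma(t_n+\cdot)\to0$, and then the other tests give $\ip{e}{\Lambda(Z^*)}=0$. By Steps 1 and 2, $Z^*_{r,g}=gz_r$ for a run $z$. The bound on $z$, and periodicity or constancy, follow from \eqref{conv}.
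\end{proof}

\subsection{Diophantine equations as circuits}

Integers are detected by a resonance.

\begin{lemma}\label{lem-res}
Consider the equations
\begin{equation}\label{res}
\ddot p=-\omega^2p,\qquad\ddot v=-\nu^2v,\qquad\dot q=pq+v-1,
\end{equation}
where $\omega\neq0$ and $\nu$ are real numbers.
\begin{description}
\item[(i)] If \eqref{res} has a solution with $q$ bounded, then $\nu\in\omega\Z$. If also $\nu\ne0$, then $p\not\equiv0$.
\item[(ii)] If $\nu\in\omega\Z$, then \eqref{res} has a solution of period $2\pi/|\omega|$ with $p=\omega\sin\omega t$.
\end{description}
\end{lemma}
\begin{proof}
The function $\mu=\exp(-\int p)$ is positive and has period $2\pi/|\omega|$, and $\frac{d}{dt}(\mu q)=\mu(v-1)$. If $q$ is bounded, the long-time mean of $\mu v$ must equal that of $\mu$, which is positive. If $\nu\notin\omega\Z$, then $v$ is a combination of $e^{\pm\mathrm i\nu t}$ and the mean of $\mu v$ is zero. The same happens if $\nu\ne0$ and $\mu$ is constant. This proves (i).

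For (ii), let $|\nu|=n|\omega|$ and take $\mu=e^{\cos\omega t}$. The mean of $\mu\cos n\omega t$ is
\[
I_n=\sum_{j\ge0}\frac{2^{-2j-n}}{j!\,(j+n)!}>0.
\]
Put $v=(I_0/I_n)\cos n\omega t$. Then $\mu(v-1)$ has mean zero, so $q=\mu^{-1}\int_0^t\mu(v-1)ds$ is periodic.
\end{proof}

\begin{proposition}\label{prop-dioph}
From $F\in\Z[x_1,\dots,x_n]$ of degree at most $d$, where $d\ge1$, one can compute circuits $\mathcal C_F$ and $\mathcal C_F^0$ with the following properties. The numbers $N,N'$ depend only on $n$ and $d$, and the computation takes polynomial time for fixed $d$.
\begin{description}
\item[(i)] If $F$ has an integer zero, $\mathcal C_F$ has a normalized periodic run. If $\mathcal C_F$ has a run $z$, then $F$ has an integer zero with $\max_j|x_j|\le\sup_{r,t}|z_r(t)|$.
\item[(ii)] If $F$ has a real zero, $\mathcal C_F^0$ has a normalized constant run. If $\mathcal C_F^0$ has a run, then $F$ has a real zero.
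\end{description}
\end{proposition}
\begin{proof}
Let $\ell,\ell'$ stand for rational affine functions of the unknowns. A circuit may contain pairs of equations $\dot p=p^2+\ell$, $\dot q=pq+\ell'$. It may also contain single equations $\dot y=\ell$, where $y$ is paired with a dummy unknown whose derivative is zero. An unknown with the equation $\dot\xi=0$ is called a \emph{parameter}. We use four constructions, each with fresh auxiliary unknowns.

(a) \emph{A new unknown $q$ with $\dot q=\xi q+\ell$, where $\xi$ or $-\xi$ is a parameter.} Use a parameter $\zeta$, the pair $\dot p=p^2-\zeta$, $\dot q=pq+\ell$, and the constraint $p=\xi$. The auxiliary values are $p=\xi$ and $\zeta=\xi^2$. They are normalized if $|\xi|\le1$.

(b) \emph{A relation $\xi\eta=\ell$, where $\xi,\eta$ are parameters and $\ell$ involves only parameters.} Use (a) with $\dot q=\xi q-\ell$ and add the constraint $q=\eta$. Normalization requires $|\xi|\le1$ and puts no restriction on $\eta$.

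(c) \emph{An oscillator $\ddot y=-\nu^2y$, where $\nu$ is a parameter.} By two uses of (b), introduce a parameter $\xi$ with $\xi^2+\nu^2=1$. By (a), introduce $y,\tilde y$ with
\[
\dot y=\xi y+\tilde y,\qquad\dot{\tilde y}=-\xi\tilde y-y.
\]
This forces $|\nu|\le1$ and $\ddot y=(\xi^2-1)y=-\nu^2y$. Conversely, if $|\nu|\le1$, any such $y$ extends to a normalized solution, with $\xi=\sqrt{1-\nu^2}$ and $\tilde y=\dot y-\xi y$.

(d) \emph{System \eqref{res}, where $\omega,\nu$ are parameters.} Introduce a parameter constrained to equal $2\omega$. By (c), introduce oscillators $y_1,y_2$ of frequency $\omega$, $y_3$ of frequency $2\omega$, and $v$ of frequency $\nu$. Add a parameter $\zeta$, the pair
\[
\dot p=p^2+y_2+y_3+\zeta,\qquad\dot q=pq+v-1,
\]
and the constraint $p=y_1$. Every run then satisfies \eqref{res} and $|\nu|\le1$. Conversely, let $0<\omega\le\frac12$, $\nu\in\omega\Z$ and $|\nu|\le1$. The solution in Lemma \ref{lem-res}(ii) extends to a normalized solution of period $2\pi/\omega$, because
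\[
\dot p-p^2=\omega^2\cos\omega t+\tfrac12\omega^2\cos2\omega t-\tfrac12\omega^2.
\]

The circuit $\mathcal C_F^0$ has parameters $\omega,\eta,\nu_1,\dots,\nu_n$ and the relation $\omega\eta=1$. It computes all monomials of degree $d$ in $(\omega,\nu_1,\dots,\nu_n)$ by repeated use of (b), always with $\xi\in\{\omega,\nu_1,\dots,\nu_n\}$. Its last constraint is
\[
\omega^dF(\nu_1/\omega,\dots,\nu_n/\omega)=0,
\]
which is linear in these monomials. The circuit $\mathcal C_F$ is obtained by adding (d) for each pair $(\omega,\nu_j)$.

In any run of either circuit, $\omega\ne0$ and $x_j=\nu_j/\omega$ defines a real zero of $F$. In a run of $\mathcal C_F$, Lemma \ref{lem-res}(i) gives $x_j\in\Z$, and $|x_j|=|\nu_j\eta|\le|\eta|$. Conversely, given a real or an integer zero, take $\omega=(2+\max_j|x_j|)^{-1}$ and $\nu_j=x_j\omega$. Constructions (a)--(d) then give the required normalized run.
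\end{proof}

\subsection{Closed-loop representation and closed-loop solvability}

Combining the three reductions, we obtain the main result.

\begin{theorem}\label{thm-main}
From $F\in\Z[x_1,\dots,x_n]$ of degree at most $d$ one can compute a game in $\mathcal G_+$, with $m_1=m_2=3$ and with $L$ depending only on $n$ and $d$, such that:
\begin{description}
\item[(i)] the game is open-loop solvable;
\item[(ii)] if $F$ has an integer zero, the game has a closed-loop representation that is smooth and periodic in $t$;
\item[(iii)] if the game has any closed-loop representation $\Theta$, bounded or not, then $F$ has an integer zero with $\max_j|x_j|\le\|\Theta\|_\infty$.
\end{description}
\end{theorem}
\begin{proof}
Apply Proposition \ref{prop-embed} to $\mathcal C_F$, and then Proposition \ref{prop-open} to the resulting system \eqref{R}. This gives (i). An integer zero gives a normalized periodic run, hence a tame periodic solution $P$, hence a periodic representation. It is smooth because $P$ solves a polynomial differential equation. Conversely, a representation gives a solution of \eqref{R} on $[0,\infty)$ with $|P_i|\le\|\Theta\|_\infty$. This gives a run with the same bound, and Proposition \ref{prop-dioph}(i) gives the zero.
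\end{proof}

\begin{theorem}\label{thm-closed}
From $F$ one can also compute a game in $\mathcal G$, with $m_1=m_2=2$ and the same $L$, for which (ii) and (iii) of Theorem \ref{thm-main} hold with closed-loop Nash equilibria in place of closed-loop representations.
\end{theorem}
\begin{proof}
Use Proposition \ref{prop-closed} instead of Proposition \ref{prop-open} in the preceding proof.
\end{proof}

\begin{corollary}\label{cor-undec}
There is an integer $L_0$ such that the following statements hold for the open-loop solvable games in $\mathcal G_+$ with $L=L_0$ and $m_1=m_2=3$.
\begin{description}
\item[(i)] No algorithm decides whether a closed-loop representation exists. This remains true if the gains are restricted to any class that contains the smooth periodic ones.
\item[(ii)] Among the games that have a smooth periodic representation, no computable function of the data bounds $\inf\|\Theta\|_\infty$, where the infimum is taken over all representations.
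\end{description}
Both statements also hold for closed-loop Nash equilibria of the games in $\mathcal G$ with $L=L_0$ and $m_1=m_2=2$.
\end{corollary}
\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, there is an integer polynomial $U(a,x_1,\dots,x_n)$ such that the set of $a\in\mathbb N$ for which $U(a,\cdot)$ has an integer zero is undecidable. Apply Theorems \ref{thm-main} and \ref{thm-closed} to $F=U(a,\cdot)$ with $d=\deg U$. The number of regimes does not depend on $a$, and (i) follows. A computable bound as in (ii) would reduce the search for an integer zero to a finite box.
\end{proof}

\begin{remark}
The first-order theory of the real field is decidable \cite{Tar}. So for time-varying gains, neither existence problem can be characterized by finitely many polynomial equations and inequalities over $\Q$ in the data and in quantified auxiliary unknowns. This excludes every criterion built from CAREs, linear matrix inequalities, range conditions and stabilizing conditions.

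The results concern linear feedback from the time, the state and the current regime. They say nothing about nonlinear feedback or about controllers with memory. Indeed, the equilibria in Proposition \ref{prop-open}(i) are generated by a controller with two internal states. We have not tried to minimize $L_0$, which is large.
\end{remark}

The same construction determines the complexity of the static problem studied in \cite{WLXZ}.

\begin{theorem}\label{thm-static}
With $L$ part of the input, it is $\exists\R$-complete to decide whether a game in $\mathcal G_+$ has a static closed-loop representation. The problem remains $\exists\R$-hard for open-loop solvable games with $m_1=m_2=3$.
\end{theorem}
\begin{proof}
For a static gain, $\E_{0,i}X(t)^2$ is $x^2$ times the $i$th row sum of $e^{tM}$, where $M=\Pi+2\operatorname{diag}(-\kappa+B\Theta)$. The off-diagonal entries of $M$ are nonnegative. So the gain is admissible if and only if $M$ is Hurwitz, that is, if and only if $M\xi<0$ entrywise for some entrywise positive vector $\xi$. By Lemmas \ref{lem-FK} and \ref{lem-char}(i), an admissible static gain is a representation if and only if some constant $P^1,P^2$ satisfy \eqref{G} and \eqref{lin-open}. This is an existential sentence of polynomial size.

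Deciding whether an integer polynomial of degree at most four has a real zero is $\exists\R$-complete \cite{SCM}. Apply Propositions \ref{prop-embed} and \ref{prop-open} to $\mathcal C_F^0$. The resulting game is open-loop solvable, and it has a static representation exactly when $F$ has a real zero.
\end{proof}

The numerical examples of \cite{WLXZ} are solved by semidefinite programming. By Ramana's duality theorem \cite{Ram}, both feasibility and infeasibility of semidefinite programs are in $\exists\R$. Theorem \ref{thm-static} therefore rules out a polynomial-time many-one reduction of the static problem to semidefinite feasibility, unless $\exists\R$ is closed under complement.

\section{Zero-sum Nash differential game and other decidable cases}\label{sec-zero}

The games of Theorem \ref{thm-main} are non-zero-sum and have several regimes. They also have many equilibria, since $Y(0)$ may be chosen freely in the proof of Proposition \ref{prop-open}(i). We show that each of these features is needed.

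\begin{proposition}\label{prop-dec}
Consider a convex game \eqref{state}--\eqref{cost} in which every $\Sigma(i)$ is invertible.
\begin{description}
\item[(i)] If $f_2=-f_1$, or if the open-loop Nash equilibrium is unique for every $(x,i)$, then every closed-loop representation agrees a.e.\ with a static gain.
\item[(ii)] Let $L=1$, and let $H$ be the $3\times3$ matrix of the system
\[
\dot X=-\kappa X+Bu,\qquad\dot Y_k=\kappa Y_k-Q^kX-(S^k)^\top u,\quad k=1,2,
\]
after $u$ has been eliminated by \eqref{stat}. A closed-loop representation exists if and only if $H$ has a negative real eigenvalue whose generalized eigenspace is not contained in $\{X=0\}$.
\end{description}
\end{proposition}
\begin{proof}
(i) Let $\Theta$ be a representation, with $P^k$ as in Lemma \ref{lem-char}(i). By that lemma, each shift $\Theta(s+\cdot,\cdot)$ is again a representation, with functions $P^k(s+\cdot,\cdot)$. If equilibria are unique, all shifts have the same outcomes and hence agree a.e. So $\Theta$ is a.e.\ constant in time.

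If $f_2=-f_1$, then $P^2=-P^1$, and \eqref{G} becomes $B^\top P^1+S^1+R^1\Theta=0$. Multiplying by $\Theta^\top$ and adding \eqref{lin-open}, we see that $P^1$ solves \eqref{lin-closed}. For the outcome from $(1,i)$, It\^o's formula gives
\[
P^1(0,i)=\E\int_0^Tf_1\,dt+\E[Y_1(T)X(T)].
\]
Since $X,Y_1\in L^2_{\mathbb F}$, the last term tends to zero along a sequence. Thus $P^1(0,i)$ is the value of $J_1$ at a saddle point for $(1,i)$. By shifting, so is $P^1(s,i)$ for every $s$. All saddle points have the same value, so $P^1$ is constant in time. By \eqref{G}, so is $\Theta$.

(ii) The outcome of a representation from $x=1$ gives a square-integrable solution of the system with $X$ nowhere zero. Conversely, such a solution gives the representation $\Theta=u/X$, by Lemma \ref{lem-opt}. If the eigenvalue exists, some solution has $X$ equal to a nonzero polynomial times a decaying exponential, and we shift time beyond its last zero. Otherwise, in a square-integrable solution, either $X\equiv0$ or $X=t^je^{-at}(\phi(t)+o(1))$, where $\phi\not\equiv0$ is a finite sum of sinusoids of nonzero frequency. Then $\limsup\phi>0>\liminf\phi$, so $X$ has a zero.
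\end{proof}

For rational data, the existence of a representation is therefore decidable in each of these cases. In case (i), one uses the existential sentence from the proof of Theorem \ref{thm-static}.

\section{Examples}\label{sec-ex}

We finish by showing that static, periodic and bounded gains give three different notions of solvability.

\begin{example}
Let $L=3$, $\beta_1=e_1$, $\gamma_1=-\frac12e_1$, $\beta_i=\gamma_i=0$ for $i=2,3$, and
\[
\Pi=\begin{pmatrix}-2&1&1\\6&-6&0\\1&0&-1\end{pmatrix},\quad
\Delta_1=\begin{pmatrix}-2&-4\\3&-2\end{pmatrix},\quad
\Delta_2=\begin{pmatrix}-6&2\\-2&-6\end{pmatrix},\quad
\Delta_3=\begin{pmatrix}-1&0\\-1&-1\end{pmatrix}.
\]
Consider the game $dX=(-9X+v_1+v_2)dt$ with the costs \eqref{f-open} and $\kappa=9$. With $P_i=(p_i,q_i)$, system \eqref{R} reads
\begin{align*}
\dot p_1&=p_1^2-4q_1-\tfrac12-p_2-p_3,&\dot p_2&=2q_2-6p_1,&\dot p_3&=-p_1,\\
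\dot q_1&=p_1q_1+3p_1-q_2-q_3,&\dot q_2&=-2p_2-6q_1,&\dot q_3&=-p_3-q_1.
\end{align*}
A constant solution would have $p_1=0$, $p_2=-3q_1$ and $p_3=-q_1$. The first equation would then give $0=-\frac12$. So the CAREs have no solution, and the game has no static closed-loop representation. However, substitution shows that
\[
P_1=(\cos t,\,-\sin t),\quad
P_2=\big(\tfrac12\cos2t+6\sin t,\ -\tfrac12\sin2t+6\cos t\big),\quad
P_3=(-\sin t,\,-2\cos t)
\]
is a tame solution. By Proposition \ref{prop-open}, the game has a closed-loop representation of period $2\pi$. Likewise, the game of Proposition \ref{prop-closed} for these data has a periodic closed-loop Nash equilibrium and no static one.
\end{example}

\begin{example}
Form a circuit with parameters $\omega_1=\frac12$ and $\omega_2$, the relation $\omega_2^2=\frac18$, and construction (d) for the pairs $(\omega_1,\omega_1)$ and $(\omega_2,\omega_2)$. It has a normalized run. By Lemma \ref{lem-res}(i), every run contains nonzero sinusoids of frequencies $\frac12$ and $\frac1{2\sqrt2}$, so no run is periodic. Propositions \ref{prop-embed} and \ref{prop-open} give a game in $\mathcal G_+$ that has a bounded closed-loop representation and no periodic one.
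\end{example}

\end{document}
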